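# REGULARIZED SCALARIZATION AND TWO-SIDED CONVERGENCE IN UNIFIED SET OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to recover the solutions of a set optimization problem, with preference relation induced by a set $S$, from perturbed data with a known error bound $\delta$. The feasible set is compact, and the objective map is continuous and compact-valued. For finite-dimensional semialgebraic problems we construct a scalarization that approximates the solution set within $O(\delta^\gamma)$ in the Hausdorff distance, where $\gamma>0$ depends on the problem and need not be known. The set $S$ need not be open, closed or convex, and the relation need not be transitive. Without semialgebraicity, for open or closed $S$ with $0\in\mathrm{cl}\,S$ and $S+S\subseteq S$, regularization turns the one-sided convergence theorem of Khushboo and Lalitha into a two-sided one. For closed $S$ this concerns the minimal values, and also the solutions if distinct points have inequivalent values. Finally, for a proper closed cone in $\mathbb R^m$, the closure of the set of minimal points can be recovered for all compact sets if and only if the cone is convex and pointed.

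**Mathematics Subject Classification.** 49J53, 90C31, 14P10.

**Keywords.** Unified set optimization, nonlinear scalarization, regularization, semialgebraic sets, Painlevé–Kuratowski convergence.

## 1. Introduction

In unified set optimization the values of the objective map are compared through an arbitrary nonempty proper set $S$ in place of a convex cone [10]. This covers minimal, weak minimal and approximate solutions. It also covers lexicographic preferences, for which $S$ is neither open nor closed, and preferences that are not transitive.

Stability theory asks whether solutions obtained from perturbed data approach those of the original problem. For orders induced by convex cones, see Gutiérrez *et al.* [4] and Karuna and Lalitha [9]. Han proved Painlevé–Kuratowski convergence under cone-quasiconnectedness [6], and recently the stability of approximate weak solutions under cone sequential compactness [7]. For general ordering sets, Peng *et al.* [16] used recession cones to obtain convergence of approximate weak minimal solutions and upper convergence of approximate minimal solutions.

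Khushboo and Lalitha [11] approached stability through a sup-inf extension [5] of the oriented distance [8]. Their main result ([11], Thm. 5.4) assumes that $0\in\mathrm{cl}\,S$, that $S+S\subseteq S$ and that each objective value has an $S$-minimal point. It gives the lower part of Painlevé–Kuratowski convergence when $S$ is closed, and the upper part when $S$ is open. In each case the other part can fail (Example 5.1).

In vector optimization this difficulty is classical. Regularization and approximation of Pareto sets were studied by Molodtsov [14] and Nefedov [15]. Merkur'ev and Moldavskii [13] approximated the Pareto set by scalarization in the criterion space, and in the decision space under strict quasiconvexity.

We obtain both parts of the convergence, with the feasible set and the objective map perturbed simultaneously. As in [11], the feasible set is compact and the objective map is continuous and compact-valued. We modify the scalar problems and use a bound $\delta$ on the error in the data, and we show that both steps are necessary.

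Theorem 5.2 keeps the assumptions of [11] on $S$ and drops the one on minimal points. For open $S$ it gives full convergence to the set of minimizers. For closed $S$ it gives full convergence of the minimal values. It also gives full convergence to the closure of the set of minimizers if distinct feasible points have inequivalent values.

Theorem 5.4, our main result, removes all the order-theoretic and topological assumptions on $S$ when the problem is finite-dimensional and semialgebraic. A single rule, using only $S$, the perturbed data and $\delta$, recovers the solution set in the decision space at a Hölder rate. Equivalent values are allowed, and the perturbations need not be semialgebraic or continuous. We know of no earlier two-sided convergence theorem for such ordering sets. Theorem 5.6 characterizes the closed cones for which recovery is possible for all compact sets. It shows that the restrictions in the two preceding theorems cannot simply be omitted.

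Section 2 fixes the notation and recalls some semialgebraic geometry. Section 3 treats scalarization for transitive relations, and Section 4 constructs a scalar map for arbitrary semialgebraic relations. The convergence theorems are proved in Section 5, and Section 6 concludes the paper.

## 2. Preliminaries

Let $X$ and $Y$ be real normed spaces, $S$ a nonempty proper subset of $Y$, and $\mathcal K(Y)$ the family of nonempty compact subsets of $Y$. Products carry the maximum norm. We write $H$ for the Hausdorff distance, with the conventions $d(y,\emptyset)=+\infty$, $H(\emptyset,\emptyset)=0$ and $H(\emptyset,A)=+\infty$ for $A\ne\emptyset$.

Following [10, 11], for $A,B\in\mathcal K(Y)$ we write $A\preceq_S^l B$ if $B\subseteq A-S$, and we put
$$\Delta_S(y):=d(y,S)-d(y,S^c),\qquad \mathcal D(A,B):=\max_{b\in B}\min_{a\in A}\Delta_S(a-b).$$
The sets $A$ and $B$ are *equivalent* if $A\preceq_S^lB$ and $B\preceq_S^lA$.

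The function $\Delta_S$ is 1-Lipschitz, negative exactly on $\mathrm{int}\,S$, and nonpositive exactly on $\mathrm{cl}\,S$ ([20], Prop. 3.2). Hence
$$|\mathcal D(A,B)-\mathcal D(A',B')|\le H(A,A')+H(B,B'),\tag{2.1}$$
$$A\preceq_S^lB\iff\begin{cases}\mathcal D(A,B)\le0,&\text{if $S$ is closed},\\ \mathcal D(A,B)<0,&\text{if $S$ is open}.\end{cases}\tag{2.2}$$

We study the problem
$$(\mathrm P)\qquad S\text{-Minimize } F(x)\quad\text{subject to } x\in M.$$
Throughout, $M\subseteq X$ is nonempty and compact, and $F:M\to\mathcal K(Y)$ is continuous with respect to $H$. For compact values this is the same as upper and lower semicontinuity. By (2.1), the function $\Theta(x,u):=\mathcal D(F(x),F(u))$ is continuous.

**Definition 2.1** ([10, 11]). A point $u\in M$ is

(i) an *$S$-$l$-minimizer* if no $x\in M\setminus\{u\}$ satisfies $F(x)\preceq_S^lF(u)$;

(ii) an *$S$-$l$-minimal solution* if $x\in M$ and $F(x)\preceq_S^lF(u)$ imply $F(u)\preceq_S^lF(x)$.

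We denote the two solution sets by $\mathrm{Mzer}$ and $\mathrm{Min}$, so that $\mathrm{Mzer}\subseteq\mathrm{Min}$.

For sets $A_n\subseteq X$, the set $\mathrm{Li}\,A_n$ consists of the limits of sequences with $x_n\in A_n$ for all large $n$, and $\mathrm{Ls}\,A_n$ consists of the corresponding limits along subsequences. Both sets are closed. If both equal $A$, then $A_n$ converges to $A$ in the *Painlevé–Kuratowski sense*, written $A_n\xrightarrow{K}A$.

**Definition 2.2.** Let $\delta>0$, $M'\subseteq X$ and $F':M'\to\mathcal K(Y)$. Points $x\in M$ and $x'\in M'$ are *matched* if
$$\|x-x'\|\le\delta\quad\text{and}\quad H(F(x),F'(x'))\le\delta.$$
The pair $(M',F')$ is a *$\delta$-perturbation* of (P) if every point of either set is matched with a point of the other.

**Remark 2.3.** In [11], $F$ is continuous on $X$, $M\subseteq\mathrm{Li}\,M_n$ and $\sup_{x\in M_n}d(x,M)\to0$. As $M$ is compact, $H(M_n,M)\to0$. Choose $\eta_n>H(M_n,M)$ with $\eta_n\to0$ and put
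$$\delta_n:=\eta_n+\sup\{H(F(x),F(x')):x\in M,\ \|x-x'\|\le\eta_n\}.$$
By compactness $\delta_n\to0$, and $(M_n,F)$ is a $\delta_n$-perturbation for large $n$. Thus Definition 2.2 includes the setting of [11].

A subset of $\mathbb R^n$ is *semialgebraic* if it is a finite Boolean combination of sets given by polynomial inequalities. A map is semialgebraic if its graph is. We use the following standard facts.

**Proposition 2.4** ([2], Chap. 2; [19], Chaps. 3 and 4).

(i) *A set defined by a first-order formula involving semialgebraic sets and maps is semialgebraic.*

(ii) *The domain of a semialgebraic function has a finite partition into locally closed semialgebraic sets on each of which the function is continuous.*

(iii) *If $E\neq\emptyset$ is semialgebraic, then $\dim\mathrm{cl}\,E=\dim E$ and $\dim(\mathrm{cl}\,E\setminus E)<\dim E$.*

(iv) *(Łojasiewicz inequality.) If $\varphi,\psi$ are continuous semialgebraic functions on a compact set and $\varphi^{-1}(0)\subseteq\psi^{-1}(0)$, then $|\psi|^N\le C|\varphi|$ for some $N\in\mathbb N$ and $C>0$.*

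We put $J:=(0,1/2]$.

**Definition 2.5.** A *filtration in* a semialgebraic set $E\subseteq\mathbb R^n$ is a family $(E_t)_{t\in J}$ of closed subsets of $\mathbb R^n$ such that $E_t\subseteq E_s\subseteq E$ for $s\le t$ and $\{(t,z):z\in E_t\}$ is semialgebraic. It is an *exhaustion of* $E$ if $\bigcup_tE_t=E$.

Every semialgebraic set has an exhaustion. Indeed, write it as a finite union of locally closed semialgebraic sets $C_i$ and take
$$E_t:=\bigcup_i\{z\in\mathrm{cl}\,C_i: d(z,\mathrm{cl}\,C_i\setminus C_i)\ge t\}.$$
If $E\ne\emptyset$, adding a fixed point of $E$ makes every $E_t$ nonempty.

We also need the following form of the polynomial growth of semialgebraic functions.

**Lemma 2.6.** (i) *Let $\mu:J\times J\to(0,1]$ be semialgebraic and nondecreasing in its second variable. There are $N\in\mathbb N$ and $t_0\in J$ such that $\mu(t,\eta)\ge\eta^N$ whenever $0<\eta\le t\le t_0$.*

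(ii) *If $\mu:J\to(0,1]$ is semialgebraic and nondecreasing, then $\mu(t)\ge t^N$ on $J$ for some $N\in\mathbb N$.*

*Proof.* (i) The graph of $\mu$ is semialgebraic with empty interior, so some nonzero polynomial $P(t,\eta,w)$ vanishes on it. Since $\mu>0$, we may divide by a power of $w$ and assume $P(t,\eta,0)\not\equiv0$. The mean value theorem gives $|P(t,\eta,0)|\le C\mu(t,\eta)$ for some $C>0$.

Write $P(t,\eta,0)=\eta^k(Q(t)+\eta R(t,\eta))$ with polynomials $Q\ne0$ and $R$. There are $c>0$ and an integer $l\ge0$ such that $|Q(t)|\ge2ct^l$ for small $t$. For small $t$ and $\eta\le t$ we therefore have
$$C\mu(t,\eta)\ge C\mu(t,\eta^{l+1})\ge c\,\eta^{k(l+1)}t^l\ge c\,\eta^{k(l+1)+l}.$$
Increasing the exponent absorbs the constants.

(ii) By (i), the inequality holds for $t\le t_0$. It extends to $J$ once $N$ is so large that $2^{-N}\le\mu(t_0)$. □

## 3. Scalarization of transitive preference relations

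In this section $0\in\mathrm{cl}\,S$ and $S+S\subseteq S$. The first lemma is familiar for convex cones (see [5]).

**Lemma 3.1.** *For $y,z\in Y$ and $A,B,C\in\mathcal K(Y)$ we have*

(i) $\Delta_S(y+z)\le\Delta_S(y)+\Delta_S(z)$;

(ii) $\mathcal D(A,C)\le\mathcal D(A,B)+\mathcal D(B,C)$;

(iii) $\mathcal D(A,A)=0$.

*Proof.* (i) For $s\in S$ we have $S+s\subseteq S$ and $S^c\subseteq S^c+s$, so $\Delta_S(y+s)\le\Delta_S(y)$. The Lipschitz property then gives $\Delta_S(y+z)\le\Delta_S(y)+d(z,S)$. This proves (i) if $\Delta_S(z)\ge0$, and by symmetry if $\Delta_S(y)\ge0$.

Suppose that $\Delta_S(y)=-r<0$ and $\Delta_S(z)=-r'<0$. Then $S$ contains the open balls of radii $r$ and $r'$ about $y$ and $z$. It therefore contains their sum, which is the open ball of radius $r+r'$ about $y+z$.

(ii) Given $c\in C$, choose $b\in B$ with $\Delta_S(b-c)\le\mathcal D(B,C)$. Then choose $a\in A$ with $\Delta_S(a-b)\le\mathcal D(A,B)$ and apply (i).

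(iii) We have $\mathcal D(A,A)\le\Delta_S(0)\le0$, while (ii) gives $\mathcal D(A,A)\le2\mathcal D(A,A)$. □

**Remark 3.2.** In Lemma 3.13 of [11], identity (iii) is derived from the existence of an $S$-minimal point of $A$. Under the present assumptions that hypothesis is unnecessary.

By Lemma 3.1 and (2.1),
$$\rho(A,B):=\max\{\mathcal D(A,B),\mathcal D(B,A)\}$$
is a pseudometric with $\rho\le H$. If $S$ is closed, it vanishes exactly on pairs of equivalent sets.

Fix a sequence $(y_k)_{k\ge1}$ whose closure contains the compact set $F(M):=\bigcup_{x\in M}F(x)$. If $Y$ is separable, a dense sequence serves for all problems. Define
$$h(A):=\sum_{k\ge1}2^{-k}\big(\mathcal D(A,\{y_k\})-\mathcal D(\{0\},\{y_k\})\big).$$
By (2.1), the series converges and $|h(A)-h(B)|\le H(A,B)$.

**Lemma 3.3.** *Let $S$ be closed and $x\in M$.*

(i) *If $z\in M$ and $F(z)\preceq_S^lF(x)$, then $h(F(z))\le h(F(x))$. Equality implies that $F(z)$ and $F(x)$ are equivalent.*

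(ii) *There is $z\in\mathrm{Min}$ with $F(z)\preceq_S^lF(x)$.*

*Proof.* (i) Lemma 3.1(ii) gives $\mathcal D(F(z),\{y\})\le\mathcal D(F(x),\{y\})$ for all $y$, which proves the inequality. If the values of $h$ agree, equality holds at every $y_k$, and by continuity at every $y\in F(M)$. For $y\in F(z)$ we then get $\mathcal D(F(x),\{y\})\le\Delta_S(0)\le0$. Thus $F(x)\preceq_S^lF(z)$.

(ii) Let $z$ minimize $h\circ F$ on the nonempty compact set $\{w\in M:\Theta(w,x)\le0\}$. Any $w\in M$ with $F(w)\preceq_S^lF(z)$ belongs to this set. By (i), $F(w)$ is equivalent to $F(z)$. □

## 4. A scalar map for arbitrary semialgebraic preference relations

We call (P) *semialgebraic* if $X$ and $Y$ are finite-dimensional with semialgebraic norms, and $S$, $M$ and the graph of $F$ are semialgebraic. In this section (P) is semialgebraic, and the assumptions of Section 3 on $S$ are dropped.

A compact subset of $E$ need not lie in any member of a given exhaustion, as $E=[0,1]$ and $E_t=\{0\}\cup[t,1]$ show. The next lemma says that it is covered by very thin neighbourhoods of the members, and it bounds the range of indices required. The idea of combining widely separated scales appears, for topological purposes, in Gabrielov and Vorobjov [3].

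**Lemma 4.1.** *Let $E$ be a bounded semialgebraic set of dimension at most $k$, let $(E_t)$ be an exhaustion of $E$, and let $(K_t)$ be a filtration in $E$. There is $N\in\mathbb N$ such that, for all $\beta\ge1$, $t\in J$ and $z\in K_t$,*
$$d(z,E_r)\le k\,r^\beta\quad\text{for some } r\in[t^{N\beta^k},t].$$

*Proof.* The function $\tau(z):=\sup\{t\in J:z\in E_t\}$ is positive and semialgebraic on $E$, and $z\in E_r$ for $0<r<\tau(z)$.

We first construct relatively closed semialgebraic subsets
$$E=E^0\supseteq E^1\supseteq\dots\supseteq E^{k+1}=\emptyset$$
such that the restriction of $\tau$ to each $E^j\setminus E^{j+1}$ is continuous. Given $E^j$, partition it into sets $C_i$ as in Proposition 2.4(ii). Let $E^{j+1}$ be the intersection of $E^j$ with the closure of $\bigcup_i(\mathrm{cl}\,C_i\setminus C_i)$. A point of $C_i\setminus E^{j+1}$ lies in the closure of no other piece, which gives the continuity. By Proposition 2.4(iii), the dimension drops at each step until the set is empty.

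The sets $K_t^j:=K_t\cap E^j$ are compact. For $0\le j\le k$ put
$$\mu_j(t,\eta):=\inf\big(\{1\}\cup\{\tau(z):z\in K_t^j,\ d(z,K_t^{j+1})\ge\eta\}\big).$$
The points $z$ occurring here form a compact subset of $E^j\setminus E^{j+1}$, so $\mu_j>0$. By Lemma 2.6(i), there are $m\in\mathbb N$ and $t_0\in J$ such that $\mu_j(t,\eta)\ge\eta^m$ for all $j$ and all $0<\eta\le t\le t_0$.

Let $t\le t_0$ and $N_j:=(m+1)^{k+1-j}$. We prove by downward induction on $j$ that every $z\in K_t^j$ satisfies
$$d(z,E_r)\le(k-j)r^\beta\quad\text{for some } r\in[t^{N_j\beta^{k-j}},t].\tag{4.1}$$
For $j=k+1$ there is nothing to prove. Let $j\le k$ and $z\in K_t^j$, and put $\eta:=t^{N_{j+1}\beta^{k-j}}\le t$.

If $d(z,K_t^{j+1})\ge\eta$, then $\tau(z)\ge\eta^m$. Hence $z\in E_r$ for $r=\eta^{m+1}=t^{N_j\beta^{k-j}}$.

Otherwise $j<k$, and $\|z-z'\|<\eta$ for some $z'\in K_t^{j+1}$. The number $r$ given for $z'$ by the induction hypothesis lies in the interval in (4.1) and satisfies $r^\beta\ge\eta$. Hence
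$$d(z,E_r)\le\eta+(k-j-1)r^\beta\le(k-j)r^\beta.$$
This proves (4.1).

Finally, choose $l\in\mathbb N$ with $2^{-l}\le t_0$. For every $t\in J$ we have $K_t\subseteq K_{t^l}$. Applying (4.1) with $j=0$ at $t^l$ proves the lemma with $N=lN_0$. □

Let $\Omega$ be a compact semialgebraic set. A *test family* on $\Omega$ is a family of functions $f_{L,t}:\Omega\to\mathbb R$, indexed by integers $L\ge2$ and $t\in J$, which are uniformly bounded and Hölder continuous with a common exponent and constant. For a semialgebraic set $G\subseteq\Omega$ and an *order* $\alpha=\alpha(L)\ge L$, consider the following conditions.

**(C0)** For some exhaustion $(K_t)$ of $G$ and all sufficiently large $L$, we have $f_{L,t}\le-t^\alpha$ on $K_t$ for all $t\in J$.

**(C1)** For every filtration $(K_t)$ in $G$ and all sufficiently large $L$, we have $f_{L,t}\le-t^\alpha$ on $K_t$ for all $t\in J$.

**(C2)** For every filtration $(K_t)$ in $\Omega\setminus G$ and all sufficiently large $L$, we have $f_{L,t}\ge t^\alpha$ on $K_t$ for all $t\in J$.

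The threshold for $L$ may depend on the filtration, but not on $t$. We say that $f$ *separates $G$ with order $\alpha$* if (C1) and (C2) hold. In that case (C0) holds, and $-f$ separates $\Omega\setminus G$ with the same order. The next lemma carries separation through a projection.

**Lemma 4.2.** *Let $\Omega$ be a compact semialgebraic set of dimension $k$, and let $\nu\ge k+2$. Let $\Gamma$ be a continuous set-valued map on $\Omega$ with nonempty compact values and semialgebraic graph $\widetilde\Omega$. Suppose that a test family $f$ on $\widetilde\Omega$ satisfies* (C0) *and* (C2) *for a semialgebraic set $G\subseteq\widetilde\Omega$ with order $\alpha$. Then*
$$g_{L,t}(z):=\inf\{f_{L,r}(z,w): t^{\alpha^{\nu-1}}\le r\le t,\ w\in\Gamma(z)\}$$
*is a test family on $\Omega$, and it separates the projection $E\subseteq\Omega$ of $G$ with order $\alpha^\nu$.*

*Proof.* Proposition 2.4(iv), applied to $\|z-z'\|$ and $H(\Gamma(z),\Gamma(z'))$, shows that $\Gamma$ is Hölder continuous. Hence the functions $\varphi_{L,r}(z):=\min_{w\in\Gamma(z)}f_{L,r}(z,w)$ satisfy
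$$|\varphi_{L,r}(z)-\varphi_{L,r}(z')|\le C\|z-z'\|^\theta,$$
with $C,\theta>0$ independent of $L$ and $r$. The same estimate holds for $g_{L,t}$, so $g$ is a test family.

Let $(K_t)$ be a filtration in $\Omega\setminus E$. Its preimages form a filtration in $\widetilde\Omega\setminus G$. For large $L$ and all $r\le t$, condition (C2) gives $\varphi_{L,r}\ge r^\alpha$ on $K_r\supseteq K_t$. Thus $g_{L,t}\ge t^{\alpha^\nu}$ on $K_t$, which is (C2) for $g$.

Now let $(K_t)$ be a filtration in $E$. The exhaustion in (C0) consists of compact sets, so it projects onto an exhaustion $(E_r)$ of $E$. For large $L$ we have $\varphi_{L,r}\le-r^\alpha$ on $E_r$ for all $r\in J$.

Take $N$ from Lemma 4.1. Choose $m\in\mathbb N$ with $m\theta\ge1$ and $Ck^\theta2^{1-m\theta}\le1/2$. For $z\in K_t$, Lemma 4.1 with $\beta=m\alpha$ provides $r\in[t^{N(m\alpha)^k},t]$ such that
$$\varphi_{L,r}(z)\le-r^\alpha+C(kr^{m\alpha})^\theta\le-\tfrac12r^\alpha\le-r^{2\alpha}.$$
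Since $\alpha\ge L$ and $\nu-1>k$, we have $2N(m\alpha)^k\le\alpha^{\nu-1}$ for large $L$, independently of $t$ and $z$. Then $r$ is admissible in the definition of $g_{L,t}$, and $r^{2\alpha}\ge t^{\alpha^\nu}$. This proves (C1) for $g$. □

We now define the scalar map. Let $\Sigma$ denote either $\mathrm{Mzer}$ or $\mathrm{Min}$. Fix exhaustions $(S_q)$ of $S$ and $(T_q)$ of $S^c$ by nonempty sets. For $q\in J$, $u,x\in X$ and $a,b,c\in Y$ put
$$e_q(u,x,c,b,a):=\begin{cases}\max\{d(a-b,S_q),\ q-\|x-u\|\},&\text{if }\Sigma=\mathrm{Mzer},\\ \max\{d(a-b,S_q),\ d(b-c,T_q)\},&\text{if }\Sigma=\mathrm{Min}.\end{cases}$$
Let
$$\nu:=2\dim X+2\dim Y+2,\qquad \alpha_j=\alpha_j(L):=L^{\nu^j}\quad(0\le j\le3),$$
and let $I_j(t):=[t^{\alpha_j/\alpha_{j-1}},t]$ for $j=1,2,3$. Define
$$\Psi_{L,t}(x,u):=\inf_{\substack{r\in I_3(t)\\ c\in F(x)}}\ \sup_{\substack{s\in I_2(r)\\ b\in F(u)}}\ \inf_{\substack{q\in I_1(s)\\ a\in F(x)}}\big(e_q(u,x,c,b,a)-q^L\big).\tag{4.2}$$
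The variable $c$ plays no role when $\Sigma=\mathrm{Mzer}$. With each $u\in M$ we associate the scalar problem
$$(\mathrm Q_{L,t}(u))\qquad\text{Minimize }\Psi_{L,t}(x,u)\quad\text{subject to } x\in M,$$
and we denote its optimal value by $v_{L,t}(u)$.

**Example 4.3.** If $S$ is closed, one may take $S_q=S$. Let $S\subseteq\mathbb R^m$ be the lexicographic cone, consisting of $0$ and the vectors whose first nonzero coordinate is negative. Then one may take
$$S_q=\{0\}\cup\bigcup_{j=1}^m\{y:y_1=\dots=y_{j-1}=0,\ y_j\le-q\}.$$

The sign of $v_{L,t}$ characterizes the solutions, with a quantitative margin.

**Theorem 4.4.** *Let* (P) *be semialgebraic and let $\Sigma$ be $\mathrm{Mzer}$ or $\mathrm{Min}$. For $u\in M$ and $t\in J$, we have $u\in\Sigma$ if and only if $v_{L,t}(u)\ge0$ for all large $L$. Moreover, there is an integer $L_0\ge2$ such that the following hold for all $L\ge L_0$ and $t\in J$:*

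(i) *if $u\in M$ and $d(u,\Sigma)\ge t$, then $v_{L,t}(u)\le-t^{\alpha_3}$;*

(ii) *every point of $\Sigma$ is within distance $t$ of some $u\in\Sigma$ with $v_{L,t}(u)\ge t^{\alpha_3}$.*

*Proof.* Consider the compact semialgebraic sets
$$\begin{aligned}\Omega_3&:=M,\\ \Omega_2&:=\{(u,x,c):u,x\in M,\ c\in F(x)\},\\ \Omega_1&:=\{(u,x,c,b):(u,x,c)\in\Omega_2,\ b\in F(u)\},\\ \Omega_0&:=\{(u,x,c,b,a):(u,x,c,b)\in\Omega_1,\ a\in F(x)\}.\end{aligned}$$
For $j=1,2,3$, the set $\Omega_{j-1}$ is the graph of a continuous map on $\Omega_j$ with nonempty compact values, and $\dim\Omega_j\le\nu-2$. Let $\pi_j:\Omega_{j-1}\to\Omega_j$ be the projection.

Let $G_0\subseteq\Omega_0$ be defined by $a-b\in S$ together with $x\ne u$ (if $\Sigma=\mathrm{Mzer}$) or $b-c\notin S$ (if $\Sigma=\mathrm{Min}$). Put
$$G_1:=\pi_1(G_0),\qquad G_2:=\Omega_2\setminus\pi_2(\Omega_1\setminus G_1),\qquad G_3:=\pi_3(G_2).$$
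Thus $(u,x,c)\in G_2$ means that $F(x)\preceq_S^lF(u)$ and that, respectively, $x\ne u$ or $c\notin F(u)-S$. In both cases $G_3=M\setminus\Sigma$.

On $\Omega_0$ the functions $e_t$ are nonnegative, uniformly bounded, 2-Lipschitz and nondecreasing in $t$. Their zero sets form an exhaustion of $G_0$. Hence $f^0_{L,t}:=e_t-t^L$ is a test family satisfying (C0) for $G_0$ with order $\alpha_0=L$.

If $(K_t)$ is a filtration in $\Omega_0\setminus G_0$, then $t\mapsto\min\{1,\inf_{K_t}e_t\}$ is positive, semialgebraic and nondecreasing. By Lemma 2.6(ii), it is at least $t^N$ for some $N$. For $L\ge N+1$ we obtain $f^0_{L,t}\ge t^N-t^L\ge t^L$ on $K_t$. So (C2) holds as well.

Let $f^1$ be the innermost infimum in (4.2), viewed as a family on $\Omega_1$ indexed by $(L,s)$. Let $f^2$ be the supremum in (4.2), viewed as a family on $\Omega_2$ indexed by $(L,r)$. Since $\alpha_j/\alpha_{j-1}=\alpha_{j-1}^{\nu-1}$, we can apply Lemma 4.2 three times.

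- Applied to $f^0$, it shows that $f^1$ separates $G_1$ with order $\alpha_1$.
- Applied to $-f^1$ and $\Omega_1\setminus G_1$, it shows that $-f^2$ separates $\Omega_2\setminus G_2$ with order $\alpha_2$.
- Applied to $f^2$ and $G_2$, it shows that $v$ separates $M\setminus\Sigma$ with order $\alpha_3$.

The first assertion follows by using the constant filtration $\{u\}$. Assertion (i) is (C1) for the filtration $\{u\in M:d(u,\Sigma)\ge t\}$.

For (ii), assume that $\Sigma\ne\emptyset$ and let $(\Sigma_s)$ be an exhaustion of $\Sigma$. The function
$$\sigma(t):=\sup\{s\in J:H(\Sigma_s,\Sigma)\le t\}$$
is well defined and positive, because a finite $t$-net of $\Sigma$ lies in some $\Sigma_s$. It is also semialgebraic and nondecreasing. Hence $K_t:=\Sigma_{\sigma(t)/2}$ is a filtration in $\Sigma$ with $H(K_t,\Sigma)\le t$. Condition (C2) for this filtration gives (ii). □

## 5. Two-sided stability via scalarization

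Theorem 5.4 of [11] concerns the sets $\bigcup_{u\in M_n}\operatorname{argmin}_{x\in M_n}\mathcal D(F(x),F(u))$. They need not converge to the solution set, whether $S$ is closed or open.

**Example 5.1.** Let $X=Y=\mathbb R^2$, $F(x)=\{x\}$ and $M=\{0\}\times[0,1]$.

If $S=-\mathbb R^2_+$, then $\mathrm{Mzer}=\{(0,0)\}$. However, $\Theta(\cdot,(0,1))$ vanishes on $M$, so the above union equals $M$ even for $M_n=M$.

If $S=-\mathrm{int}\,\mathbb R^2_+$, then $\mathrm{Mzer}=M$. For $M_n=\{(s/n,s):0\le s\le1\}$, Lemma 3.1(i) gives $\Delta_S(-u)<\Delta_S(x-u)$ for all $x\in M_n\setminus\{0\}$ and $u\in M_n$. The union is therefore $\{(0,0)\}$.

Let $(M_n,F_n)$ be $\delta_n$-perturbations of (P), and let $\lambda_n,\varepsilon_n\ge0$. For $u\in M_n$ consider
$$(\mathrm P_n(u))\qquad\text{Minimize }\mathcal D(F_n(x),F_n(u))+\lambda_nh(F_n(x))\quad\text{subject to }x\in M_n.$$
An *$\varepsilon_n$-solution* is a feasible point whose value exceeds the infimum by at most $\varepsilon_n$. Let $A_n$ be the set of all $\varepsilon_n$-solutions of these problems, as $u$ ranges over $M_n$.

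The tolerance is the usual device for the convergence of argmin sets ([17], Chap. 7). The added term follows the augmented Tchebycheff method [18], and tying a parameter to the data error is the basic idea of regularization [1, 14].

**Theorem 5.2.** *Let $0\in\mathrm{cl}\,S$, $S+S\subseteq S$ and $\delta_n,\varepsilon_n,\lambda_n\to0$.*

(i) *Let $S$ be open. Then $\mathrm{Ls}\,A_n\subseteq\mathrm{Mzer}$. If $\lambda_n=0$ and $\varepsilon_n\ge2\delta_n$, then $A_n\xrightarrow K\mathrm{Mzer}$.*

(ii) *Let $S$ be closed, and let each $(\mathrm P_n(u))$ have an $\varepsilon_n$-solution, as is the case when $\varepsilon_n>0$. Then $\mathrm{Mzer}\subseteq\mathrm{Li}\,A_n$. If $\lambda_n>0$ and $(\delta_n+\varepsilon_n)/\lambda_n\to0$, then*
$$\{F_n(x):x\in A_n\}\longrightarrow\{F(z):z\in\mathrm{Min}\}$$
*in the Hausdorff distance induced by $\rho$. If, in addition, distinct points of $M$ have inequivalent values, then $A_n\xrightarrow K\mathrm{cl}\,\mathrm{Mzer}$.*

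*Proof.* Let $x_n'$ be an $\varepsilon_n$-solution of $(\mathrm P_n(u_n'))$, and let $x_n,u_n\in M$ be matched with $x_n',u_n'$. At matched points the perturbed and unperturbed objectives differ by at most $(2+\lambda_n)\delta_n$. With $\kappa_n:=\varepsilon_n+(4+2\lambda_n)\delta_n$, we obtain
$$\Theta(x_n,u_n)+\lambda_nh(F(x_n))\le\Theta(z,u_n)+\lambda_nh(F(z))+\kappa_n\quad\text{for all }z\in M.\tag{5.1}$$

(i) Let $\bar x\in\mathrm{Ls}\,A_n$. Along a subsequence we can choose the above points so that $x_n\to\bar x\in M$ and $u_n\to\bar u\in M$. By (5.1) and Lemma 3.1(ii),
$$\Theta(\bar x,\bar u)\le\Theta(z,\bar u)\le\Theta(z,\bar x)+\Theta(\bar x,\bar u)\quad\text{for all }z\in M.$$
Thus $\Theta(\cdot,\bar x)\ge0$, and $\bar x\in\mathrm{Mzer}$ by (2.2).

Conversely, let $u\in\mathrm{Mzer}$ and let $u_n'\in M_n$ be matched with $u$. By (2.2) and Lemma 3.1(iii), $\Theta(\cdot,u)\ge0$. Hence $\mathcal D(F_n(x),F_n(u_n'))\ge-2\delta_n$ on $M_n$, and this function vanishes at $x=u_n'$. If $\lambda_n=0$ and $\varepsilon_n\ge2\delta_n$, it follows that $u_n'\in A_n$. So $u\in\mathrm{Li}\,A_n$.

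(ii) Let $z\in\mathrm{Min}$. Choose $u_n'$ matched with $z$, and take $u_n=z$. Then (5.1) gives $\limsup_n\Theta(x_n,z)\le0$. Every cluster point $\bar x$ of $(x_n)$ therefore satisfies $F(\bar x)\preceq_S^lF(z)$, so these two sets are equivalent. Since $M$ is compact, $\rho(F_n(x_n'),F(z))\to0$.

If $z\in\mathrm{Mzer}$, every cluster point equals $z$, and so $z\in\mathrm{Li}\,A_n$. Moreover, the family $\{F(z):z\in\mathrm{Min}\}$ is totally bounded for $\rho$. The pointwise convergence just proved therefore implies
$$\sup_{z\in\mathrm{Min}}\ \inf_{x\in A_n}\rho(F_n(x),F(z))\to0.$$

Now assume $(\delta_n+\varepsilon_n)/\lambda_n\to0$, and let $x_n'\in A_n$ be arbitrary. By Lemma 3.3(ii), there is $z_n\in\mathrm{Min}$ with $F(z_n)\preceq_S^lF(x_n)$. Then $\Theta(z_n,u_n)\le\Theta(x_n,u_n)$, so (5.1) and Lemma 3.3(i) yield
$$0\le h(F(x_n))-h(F(z_n))\le\kappa_n/\lambda_n\to0.$$
Every cluster point $(\bar x,\bar z)$ of $(x_n,z_n)$ thus satisfies $F(\bar z)\preceq_S^lF(\bar x)$ and $h(F(\bar z))=h(F(\bar x))$. By Lemma 3.3(i), the two values are equivalent. Hence $\rho(F_n(x_n'),F(z_n))\to0$. As the points $x_n'$ were arbitrary, this proves the Hausdorff convergence of the values.

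The same argument shows that each $\bar x\in\mathrm{Ls}\,A_n$ lies in $M$ and has a value equivalent to that of some $\bar z\in\mathrm{cl}\,\mathrm{Min}$. If distinct points have inequivalent values, then $\bar x=\bar z$ and $\mathrm{Min}=\mathrm{Mzer}$. Consequently $\mathrm{Ls}\,A_n\subseteq\mathrm{cl}\,\mathrm{Mzer}\subseteq\mathrm{Li}\,A_n$. □

**Remark 5.3.** (i) For $F_n=F$ and $\lambda_n=\varepsilon_n=0$, the first inclusions in (i) and (ii) give Theorem 5.4 of [11] without the assumption on $S$-minimal points. The solvability of the perturbed scalar problems, which we use for the lower part, holds when the sets $M_n$ are compact.

(ii) Some information on the error is indispensable, as is usual for ill-posed problems [1]. Take the data of Example 5.1 with $S=-\mathbb R^2_+$, and let $M^k:=\{(-s/k,s):0\le s\le1\}$. Every point of $M^k$ is a minimizer over $M^k$.

Suppose that maps $R_n$, applied to the terms of any Hausdorff convergent sequence of segments, produce sets converging to the closure of the set of minimizers over the limit. The constant sequences give $n_1<n_2<\cdots$ such that $d((-1/k,1),R_n(M^k))<1/k$ for $n\ge n_k$. Put $M_n:=M^k$ for $n_k\le n<n_{k+1}$. Then $H(M_n,M)\to0$, but $(0,1)\in\mathrm{Li}\,R_n(M_n)$, a contradiction.

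We turn to arbitrary semialgebraic ordering sets. Let $(M',F')$ be a $\delta$-perturbation with $3\delta\le2^{-\alpha_3(2)}$. For $u\in M'$, let $v'_{L,t}(u)$ be the infimum in $(\mathrm Q_{L,t}(u))$ with $(M',F')$ in place of $(M,F)$. Put
$$t_L:=(3\delta)^{1/\alpha_3(L)},\qquad\Lambda:=\{L\in\mathbb N:L\ge2,\ t_L\le1/2\}.$$
The numbers $t_L$ increase to $1$, so $\Lambda$ is finite, and it contains $2$. For $L\in\Lambda$ let
$$B_L:=\{u\in M':v'_{L,t_L}(u)\ge0\}.$$

We select $L$ by the balancing principle of Lepskii [12]. Let $\hat L$ be the least $L\in\Lambda$ such that
$$H(B_L,B_{L'})\le4t_{L'}\quad\text{for all }L'\in\Lambda\text{ with }L'\ge L.\tag{5.2}$$
It exists because $\max\Lambda$ satisfies (5.2). Define $B(M',F',\delta):=B_{\hat L}$. Apart from the perturbed data and $\delta$, this rule uses only the fixed exhaustions of $S$ and $S^c$.

**Theorem 5.4.** *Let* (P) *be semialgebraic, with $S$ any nonempty proper semialgebraic subset of $Y$, and let $\Sigma$ be $\mathrm{Mzer}$ or $\mathrm{Min}$. There are $\gamma,\delta_0>0$, depending only on* (P) *and the chosen exhaustions, such that*
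$$H\big(B(M',F',\delta),\Sigma\big)\le6(3\delta)^\gamma$$
*for every $\delta\in(0,\delta_0]$ and every $\delta$-perturbation $(M',F')$. In particular, for any $\delta_n$-perturbations with $\delta_n\to0$,*
$$B(M_n,F_n,\delta_n)\xrightarrow K\mathrm{cl}\,\Sigma.$$

*Proof.* The function $e_q$ changes by at most $2\delta$ when each of its five arguments moves by at most $\delta$. For matched $x,x'$, every point of $F(x)$ is within $\delta$ of a point of $F'(x')$, and conversely. The bound $2\delta$ therefore passes through the three extrema in (4.2), and then through the infimum over the feasible set. Thus
$$|v'_{L,t}(u')-v_{L,t}(u)|\le2\delta\quad\text{for matched }u,u'.\tag{5.3}$$

Take $L_0$ from Theorem 4.4, and put $\gamma:=1/\alpha_3(L_0)$ and $\delta_0:=2^{-\alpha_3(L_0)}/3$. Let $\delta\le\delta_0$, so that $L_0\in\Lambda$. Let $L\in\Lambda$ with $L\ge L_0$, and recall that $t_L^{\alpha_3(L)}=3\delta$.

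If $u'\in B_L$ and $u$ is matched with $u'$, then $v_{L,t_L}(u)\ge-2\delta>-3\delta$ by (5.3). Theorem 4.4(i) gives $d(u,\Sigma)<t_L$, and so $d(u',\Sigma)\le t_L+\delta$. In particular, $B_L$ is empty if $\Sigma$ is.

If $z\in\Sigma$, Theorem 4.4(ii) gives $u\in\Sigma$ with $\|u-z\|\le t_L$ and $v_{L,t_L}(u)\ge3\delta$. By (5.3), any $u'$ matched with $u$ belongs to $B_L$. So $d(z,B_L)\le t_L+\delta$.

Since $\delta\le t_L$, we have shown that
$$H(B_L,\Sigma)\le2t_L\quad\text{for all }L\in\Lambda\text{ with }L\ge L_0.$$
For such $L$ it follows that $H(B_{L_0},B_L)\le2t_{L_0}+2t_L\le4t_L$. Hence $L_0$ satisfies (5.2), and $\hat L\le L_0$. Using (5.2) for $\hat L$ with $L'=L_0$, we conclude that
$$H(B_{\hat L},\Sigma)\le4t_{L_0}+2t_{L_0}=6(3\delta)^\gamma.\qquad\square$$

**Remark 5.5.** Theorem 5.4 does not require $0\in\mathrm{cl}\,S$, $S+S\subseteq S$, the openness or closedness of $S$, or the existence of $S$-minimal points. Only the unperturbed problem has to be semialgebraic. The perturbed data may, for example, be finite samples of $M$ and of the values of $F$. For small $\delta$, the rule returns the empty set exactly when $\Sigma$ is empty.

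We finally examine what is possible without semialgebraicity. Let $X=Y=\mathbb R^m$ with the Euclidean norm, and let $F(x)=\{x\}$. The set of minimizers over a compact set $M$ is then its set of $S$-minimal points,
$$E_S(M):=\{u\in M:x-u\notin S\text{ for all }x\in M\setminus\{u\}\}.$$
A *convergent rule* is any map $R$ from $\mathcal K(\mathbb R^m)\times(0,\infty)$ to the subsets of $\mathbb R^m$ such that
$$R(M_n,\delta_n)\xrightarrow K\mathrm{cl}\,E_S(M)$$
whenever $M,M_n\in\mathcal K(\mathbb R^m)$ and $H(M_n,M)\le\delta_n\to0$. The oscillation argument below is of a type familiar from the theory of regularizable maps [1].

**Theorem 5.6.** *Let $S$ be a proper closed cone in $\mathbb R^m$. A convergent rule exists if and only if $S$ is convex and $S\cap(-S)=\{0\}$.*

*Proof.* Sufficiency follows from Theorem 5.2(ii), with $(y_k)$ dense in $\mathbb R^m$, $\varepsilon_n=\delta_n$ and $\lambda_n=\sqrt{\delta_n}$.

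For necessity, suppose that $S$ is not convex or not pointed. We construct nonempty families $\mathcal A,\mathcal B\subseteq\mathcal K(\mathbb R^m)$ such that

(a) each member of $\mathcal A$ has an $S$-minimal point of norm less than $1/3$;

(b) no member of $\mathcal B$ has an $S$-minimal point of norm less than $1$;

(c) each member of either family is a Hausdorff limit of members of the other.

*Case 1: $S$ is not convex.* Since $S$ is closed, some segment meets $S$ exactly in its two distinct endpoints. Since $S$ is a cone, these endpoints are nonzero. Normalizing them gives unit vectors $s,s'\in S$ with $ps+p's'\notin S$ for all $p,p'>0$.

Put $s_j:=s$ for even $j$ and $s_j:=s'$ for odd $j$. Consider finite or infinite sequences
$$z_0=s,\qquad z_1=0,\qquad z_{j+1}=z_j-c_js_j\quad(j\ge1),$$
where $c_j>0$ and $\sum_jc_j<1/3$. Let $\mathcal B$ consist of the sets of terms of the finite sequences. Let $\mathcal A$ consist of the closures of the sets of terms of the infinite ones.

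Since $z_j-z_{j+1}\in S\setminus\{0\}$, only $z_0$ can be $S$-minimal in a member of $\mathcal B$. This gives (b). The limit $z$ of an infinite sequence has norm less than $1/3$. Each $z_j-z$ is a combination of $s$ and $s'$ with two positive coefficients, so $z$ is $S$-minimal. This gives (a). Truncating an infinite sequence, or prolonging a finite one by steps of small total length, gives (c).

*Case 2: $S$ is convex and contains $\pm v$ for some $v\ne0$.* Take a unit vector $w\notin S$. Then $cw+pv\notin S$ for all $c>0$ and $p\in\mathbb R$. Consider the sets
$$\bigcup_{j=1}^k\{-c_jw,\ -c_jw+p_jv\},$$
where $k\ge1$, $0<c_1<\dots<c_k<1/3$ and $p_1,\dots,p_{k-1}>0$. Let $\mathcal A$ consist of those with $p_k=0$, and $\mathcal B$ of those with $p_k>0$.

If $p_k=0$, the point $-c_kw$ is $S$-minimal. If $p_k>0$, no point is. Property (c) follows by letting $p_k\downarrow0$, or by adding a point $-c_{k+1}w$ with $c_{k+1}\downarrow c_k$.

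Now suppose that $R$ is a convergent rule, and put $\psi(M',\delta):=\min\{1,d(0,R(M',\delta))\}$. In $\mathbb R^m$, Painlevé–Kuratowski convergence implies convergence of the distances from any fixed point ([17], Cor. 4.7). Apply this to constant sequences. By (a) and (b), for all sufficiently small $\delta$, depending on $M'$, we have $\psi(M',\delta)<1/2$ if $M'\in\mathcal A$, and $\psi(M',\delta)>2/3$ if $M'\in\mathcal B$.

Using (c), choose successively $M_1,\delta_1,M_2,\delta_2,\dots$, with $M_n\in\mathcal A$ for odd $n$ and $M_n\in\mathcal B$ for even $n$, so that these inequalities hold at $(M_n,\delta_n)$ and
$$H(M_{n+1},M_n)\le\delta_n/2,\qquad\delta_{n+1}\le\delta_n/2.$$
The space $(\mathcal K(\mathbb R^m),H)$ is complete, so $(M_n)$ has a limit $M$, and $H(M_n,M)\le\delta_n\to0$. Hence $\psi(M_n,\delta_n)$ converges, which contradicts the construction. □

**Remark 5.7.** In Case 2 the problem satisfies the assumptions of Theorem 5.4(i) of [11]. Thus the last assumption in Theorem 5.2(ii) cannot be omitted, whatever scalarization is used. Case 1, with $S$ the union of the two negative coordinate half-axes in $\mathbb R^2$, shows the same for the assumption $S+S\subseteq S$. It also shows that Theorem 5.4 of the present paper fails for general compact $M$, even when $S$ and $F$ are semialgebraic.

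## 6. Conclusions

For compact feasible sets and continuous compact-valued objectives, a known error bound allows the one-sided convergence theorem of [11] to be completed. Under its assumptions on $S$, we obtained full convergence of solutions for open $S$ and of minimal values for closed $S$. In the closed case the solutions also converge, to the closure of the solution set, when distinct points have inequivalent values. For finite-dimensional semialgebraic problems no further assumption on $S$ is needed, and one rule attains a Hölder rate in the decision space. For arbitrary compact sets and a proper closed cone in $\mathbb R^m$, recovery is possible exactly when the cone is convex and pointed.

We have not estimated the exponent $\gamma$, and we make no claim about the numerical efficiency of (4.2). Bounds for $\gamma$ in terms of the degrees of the data, and an analogue of Theorem 5.6 for closed sets that are not cones, remain to be found.
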